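# Exact Minimax Variance of Adaptive Gaussian Mechanisms for Continual Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continual unlearning publishes a model after every deletion request, with enough noise that the published sequence is hard to tell apart from exact retraining. Kuang and Xia (2026) calibrate independent noise to bounds on the update error, and random walk noise to bounds on its increments. They leave open the optimal variance when the covariance may adapt to deleted records and earlier releases. This article determines that variance. For mean-zero noise, an online autoregressive mechanism has a closed-form variance that never exceeds that of either earlier mechanism. In every dimension $p\ge2$, it is exactly minimax under a concavity condition that their count-based bounds satisfy, and it is within a factor of two in general. For their set-based class, the optimum has the order of the geometric mean of the random walk and single-release variances, uniformly in $p$. In a logistic regression example with $M$ deletions, both earlier mechanisms lose a factor of order $\sqrt M$. If the noise in the retraining reference need not have mean zero, the count-based optimum falls asymptotically to $4/(3M)$ times the single-release variance.

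## 1 Introduction

A deployed model may receive deletion requests long after training. Since refitting after each request is expensive, it is usually replaced by an approximate update. Certified unlearning adds noise to this update to hide its difference from the retrained model (Guo et al., 2020). When many models are published, the noise must hide the whole sequence of differences.

Kuang and Xia (2026) study this problem under Gaussian differential privacy (GDP) with parameter $\mu$. They bound the residual of a Newton update at release $t$ by $r_t$, and its change between releases by $d_t$. Over $T$ releases, independent noise (IND) needs variance $\sum_t r_t^2/\mu^2$, whereas a random walk (RW) needs $(\sum_t d_t)^2/\mu^2$. Their covariance lower bounds concern covariances fixed in advance. They also show that adapting to the deleted records can beat every fixed covariance, and they close by asking for the optimal variance under adaptation to deleted records and earlier releases.

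We show that the answer is governed by

$$
\Lambda=\frac12\Big\{r_T^2+\sum_{t=1}^T\delta_t\sqrt{2r_{t-1}^2+2r_t^2-\delta_t^2}\Big\},
\qquad
\delta_t=\min\Big\{d_t,\sqrt{r_{t-1}^2+r_t^2}\Big\}.
$$

The IND and RW variances are the two extreme cases of $\Lambda/\mu^2$. Autoregressive noise, denoted AR, attains the worst-case value of $\Lambda/\mu^2$ without knowledge of future requests.

The main difficulty is an exact lower bound. Duality suggests a second moment matrix for the least favorable residuals. However, the residuals must obey both bounds surely, and a Gaussian vector with that matrix does not. We realize the matrix by a product of random rotations and reflections of the plane.

### 1.1 Related work

Guo et al. (2020) certify Newton updates, and Pandey et al. (2026) formulate certification through GDP. Neel et al. (2021) process a stream of requests by gradient descent. Shang et al. (2026) certify whole sequences of Newton updates in high dimensions with independent noise. Benarroch et al. (2026b) reuse past noise, but certify one release at a time against a different reference. Heinzler et al. (2026) and Benarroch et al. (2026a) lower the noise through data-dependent sensitivity bounds. The closest work is Kuang and Xia (2026), whose criterion, bounds and minimax formulation we adopt.

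Optimizing a Gaussian covariance over a sensitivity set is well studied in differential privacy (Edmonds et al., 2020; Choquette-Choo et al., 2024). Nikolov and Tang (2024) give a general duality theory and show that Gaussian noise is nearly optimal among unbiased mechanisms. Our reduction from mean-zero noise to a covariance inequality follows their approach. Balle et al. (2019) use Ornstein–Uhlenbeck noise for a different purpose, namely to shrink a private output.

For constant radius, our least favorable prior is a discrete version of the two-frequency random oscillator of Anderson (1954) and Kubo (1954). We know of no earlier use of it for noise optimality.

### 1.2 Contributions

(1) We construct AR and certify it under adaptive deletion policies (Theorem 3.1).

(2) Among all adaptive Gaussian rules with mean-zero noise, AR is exactly minimax for concave bounds and within a factor of two in general (Theorem 4.1). For any bounds that depend only on the release number, a Gauss–Markov covariance is exactly minimax (Proposition 4.3).

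(3) For the set-based class of Kuang and Xia, we find the optimum up to dimension-free constants. The largest possible improvement over RW has order $\sqrt{\min(p,M)}$ (Theorem 4.5). For nearly orthogonal gradients we obtain sharp constants (Corollary 4.6).

(4) We find the sharp count-based optimum without the mean-zero requirement (Theorem 4.7). It shows that this requirement cannot be dropped.

### 1.3 Organization

Section 2 defines the adaptive problem, and Section 3 constructs AR. Section 4 states the optimality results. Section 5 gives examples, and Section 6 discusses limitations. The supplementary material contains the proofs.

## 2 Continual unlearning with adaptive noise

### 2.1 Problem setup

Fix the training data, with convex losses $\ell_1,\dots,\ell_n$ on $\mathbb R^p$. We assume $p\ge2$, except in Remark 4.4. Let $L_A$ be the regularized objective without the records in $A$, and let $\widehat\beta_A$ be its minimizer. Norms are Euclidean or spectral.

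A deletion path $P=(S_1,\dots,S_T)$ is a strictly increasing sequence of nonempty sets with $|S_T|\le M$. The family $\mathcal C$ of allowed paths contains all prefixes of its members. Under *singleton deletion*, it consists of all paths with $|S_t|=t$. A policy chooses the next set, or stops, after seeing the earlier releases.

An unlearning algorithm computes $\widetilde\beta_t$ from the data and the history $(S_1,\dots,S_t)$. Its residual $u_t=\widetilde\beta_t-\widehat\beta_{S_t}$, with $u_0=0$, satisfies

$$
\|u_t\|\le r_t,\qquad \|u_t-u_{t-1}\|\le d_t. \tag{1}
$$

**Assumption 2.1.** The bounds $r_t$ and $d_t$ are positive functions of the history, and $|r_t-r_{t-1}|\le d_t$, where $r_0=0$.

Both pairs of bounds in Kuang and Xia (2026, Section S.1.2) satisfy this inequality. If some bounds vanish, we add $\varepsilon$ to all bounds other than $r_0$ and let $\varepsilon\downarrow0$. Under singleton deletion, their count-based bounds are

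$$
r_t=r_1t^2,\qquad d_t=r_1\{2t-1+a_n(t-1)^2\},\qquad a_n\ge0,\quad Ma_n\to0. \tag{2}
$$

Let $\mathcal U$ be the class of assignments of a residual to each history that satisfy (1). Every sequence satisfying (1) along one path extends to a member of $\mathcal U$: off that path, take $u_1=0$ and $u_t=(r_t/r_{t-1})u_{t-1}$.

Under singleton deletion, let $\mathcal U^{\rm set}\subseteq\mathcal U$ contain the assignments that depend only on the current set $S_t$. This is the class $\mathcal U_0\cap\mathcal U_\Delta$ of Kuang and Xia. If the bounds depend only on $t$, every sequence satisfying (1) also extends to $\mathcal U^{\rm set}$, by assigning $u_{|S|}$ to $S$.

### 2.2 Gaussian release mechanisms

A *Gaussian rule* releases $Y_t=m_t+Z_t$, where

$$
Z_t=\sum_{j<t}\Psi_{tj}Z_j+C_t^{1/2}\xi_t \tag{3}
$$

and the $\xi_t$ are independent $N(0,I_p)$ vectors. The matrices $\Psi_{tj}$ and $C_t\succ0$ are arbitrary measurable functions of the data, the history and $Y_1,\dots,Y_{t-1}$. Unlearning takes $m_t=\widetilde\beta_t$. Matched retraining takes $m_t=\widetilde\beta_t-u_t$ and uses the same functions. One rule must serve every assignment in the class.

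A rule is *centered* if $\mathbb EZ_t=0$ in both procedures, on every fixed path and for every assignment in the class. If the $\Psi_{tj}$ do not depend on releases, integrable noise is centered however $C_t$ adapts. Thus centered rules include fixed covariances, covariances adapted to the deleted records, and IND and RW with release-dependent variances.

### 2.3 Transcript certification

Two laws are $\mu$-GDP if they are the images of $N(0,1)$ and $N(\mu,1)$ under a common Markov kernel. This is equivalent to the definition through tradeoff functions (Dong et al., 2022). A rule *certifies* a class if the two transcript laws are $\mu$-GDP for every assignment in the class and every policy.

At a common history, the standardized gap between the two conditional means is

$$
\gamma_t=C_t^{-1/2}\Big(u_t-\sum_{j<t}\Psi_{tj}u_j\Big).
$$

Fully adaptive composition (Smith and Thakurta, 2022, Theorem 1) gives certification whenever

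$$
\sum_t\|\gamma_t\|^2\le\mu^2\quad\text{for all histories and releases.} \tag{4}
$$

The *variance* of a rule is the maximum of $\lambda_{\max}(\mathbb EZ_tZ_t^\top)$ under unlearning, over fixed paths and releases. Let $\mathfrak V(\mathcal U)$ be the infimum of the variance over centered rules that certify $\mathcal U$, and define $\mathfrak V(\mathcal U^{\rm set})$ likewise. The benchmarks of Kuang and Xia are

$$
V_{\rm single}=\max_{P\in\mathcal C}\max_t\frac{r_t^2}{\mu^2},\qquad
V_{\rm ind}=\max_{P\in\mathcal C}\frac{\sum_tr_t^2}{\mu^2},\qquad
V_{\rm rw}=\max_{P\in\mathcal C}\frac{(\sum_td_t)^2}{\mu^2}.
$$

## 3 Autoregressive noise and transcript certification

IND discards the preceding noise, and RW keeps all of it. AR keeps a fraction determined by the current bounds. Define

$$
\delta_t=\min\Big\{d_t,\sqrt{r_{t-1}^2+r_t^2}\Big\},\qquad
s_t=\sqrt{2r_{t-1}^2+2r_t^2-\delta_t^2},\qquad
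\rho_t=\frac{s_t-\delta_t}{s_t+\delta_t}. \tag{5}
$$

Then $\rho_1=0$ and $0\le\rho_t<1$. Put

$$
\Lambda(P)=\frac12\Big(r_T^2+\sum_{t=1}^T\delta_ts_t\Big),\qquad
V_{\rm ar}=\max_{P\in\mathcal C}\frac{\Lambda(P)}{\mu^2}.
$$

AR with variance $V$ uses $Z_0=0$ and

$$
Z_t=\rho_tZ_{t-1}+\sqrt{V(1-\rho_t^2)}\,\xi_t .
$$

It is centered, and $Z_t\sim N(0,VI_p)$ on every fixed path.

**Theorem 3.1.** *Under Assumption 2.1, AR with any $V\ge V_{\rm ar}$ certifies $\mathcal U$. Under every policy,*

$$
\mathbb E\max_t\|Z_t\|^2\le V\{2p+4+4\log(M+1)\}.
$$

The next result compares AR with the earlier mechanisms.

**Proposition 3.2.** *Under Assumption 2.1, $V_{\rm ar}\le V_{\rm ind}$ and $V_{\rm ar}\le\sqrt{V_{\rm single}V_{\rm rw}}\le V_{\rm rw}$.*

If $d_t^2\ge r_{t-1}^2+r_t^2$ for all $t$, then AR is IND. If $r_t=d_1+\dots+d_t$ for all $t$, then $\Lambda(P)=(\sum_td_t)^2$, which is the RW value.

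## 4 Efficiency and optimality

### 4.1 Covariance optimality

Call a path *concave* if the slopes

$$
k_t=(r_t-r_{t-1})/d_t
$$

are nonincreasing. Equivalently, the residual bound is a concave function of the accumulated increment bound.

**Theorem 4.1.** *Under Assumption 2.1, the following hold.*

*(i) $\tfrac12V_{\rm ar}\le\mathfrak V(\mathcal U)\le V_{\rm ar}$.*

*(ii) If some path maximizing $\Lambda$ is concave, then $\mathfrak V(\mathcal U)=V_{\rm ar}$.*

*Under singleton deletion with bounds that depend only on $t$, both statements also hold for $\mathcal U^{\rm set}$.*

The lower bounds use one fixed path, so they hold even for rules that know all requests in advance. For the bounds (2), the slope $k_t=\{1+a_n(t-1)^2/(2t-1)\}^{-1}$ is nonincreasing. This gives the following corollary.

**Corollary 4.2.** *For the count-based bounds (2), $\mathfrak V(\mathcal U^{\rm set})=V_{\rm ar}$ for every $n$ and $M$.*

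Kuang and Xia (2026, Proposition 4.5) obtain this value asymptotically and among fixed covariances. Without concavity, Markov noise remains exactly optimal whenever the bounds depend only on $t$.

**Proposition 4.3.** *Under Assumption 2.1, consider singleton deletion with bounds that depend only on $t$. For $a,c\in[0,\infty)^M$, let $Q$ be the tridiagonal matrix of the quadratic form $\sum_t\{a_tz_t^2+c_t(z_t-z_{t-1})^2\}$, where $z_0=0$. Then both classes have the minimax variance*

$$
\mathfrak V=\mu^{-2}\min\Big\{\sum_t(a_tr_t^2+c_td_t^2):\ Q\succ0,\ \max_t(Q^{-1})_{tt}\le1\Big\}.
$$

*It is attained by the fixed covariance $\mathfrak V\,Q^{-1}\otimes I_p$ at a minimizer.*

**Remark 4.4.** For $p=1$, the lower bounds in Theorem 4.1 hold after division by two, and exact optimality can fail. They also hold for mean-zero noise of any distribution after multiplication by $\mu^2/(e^{\mu^2}-1)$.

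### 4.2 Set-based bounds

We now treat the set-based bounds of Kuang and Xia under singleton deletion. Their class $\mathcal U^{\rm set}$ needs a separate argument, because different deletion orders must lead to the same residual.

Suppose the conclusions of their Lemma S.1.1 hold. That is, on a convex set containing all retained fits:

- the retained objectives are $\kappa$-strongly convex and have $C_L$-Lipschitz Hessians, with $C_L>0$;
- each loss has gradient norm at most $G$, Hessian norm at most $B_n$, and a $C_\ell$-Lipschitz Hessian.

Let $g_i$ and $H_S$ be the gradient of $\ell_i$ and the Hessian of $L_S$ at $\widehat\beta_\varnothing$. Write $g_S=\sum_{i\in S}g_i$ and $\alpha=C_L/(2\kappa^3)$. For $B=A\cup\{i\}$, their bounds are

$$
r(S)=\alpha\kappa\|H_S^{-1}\|\|g_S\|^2,\qquad d(A,B)=\min\{U_{A,B},\,r(A)+r(B)\},
$$

where

$$
\frac{U_{A,B}}{\alpha\kappa}=\|H_B^{-1}\|\Big[(\|g_A\|+\|g_B\|)\min\Big\{G,\|g_i\|+\frac{B_n\|g_A\|}{\kappa}\Big\}+\frac{C_\ell}{C_L}\|g_A\|^2\Big]+\|H_B^{-1}-H_A^{-1}\|\|g_A\|^2 .
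$$

Put $\omega=\lambda_{\min}(H_\varnothing)/\kappa$ and $\eta=MC_\ell/C_L+3MB_n/\kappa$. Under their assumptions, $\omega=O(1)$ and $\eta\to0$. With $w(S)=\sum_{i\in S}\|g_i\|$, define

$$
g_*=\max_{|S|\le M}\|g_S\|,\qquad W=\max_{|S|\le M}w(S),\qquad \chi=W/g_* .
$$

Thus $\chi$ measures how far the largest gradients are from being aligned.

**Theorem 4.5.** *Suppose $g_*>0$ and $\eta\le1$. With constants that depend only on an upper bound for $\omega$,*

$$
\mathfrak V(\mathcal U^{\rm set})\asymp V_{\rm ar}\asymp\chi V_{\rm single},\qquad V_{\rm rw}\asymp\chi^2V_{\rm single}.
$$

*Moreover, $1\le\chi\le\sqrt{2\pi\min(p,M)}$.*

RW therefore loses a factor of order $\chi$. Section 5.3 shows that the upper bound on $\chi$ has the right order for every $p$ and $M$. When the gradients are nearly orthogonal, the constants can be identified.

**Corollary 4.6.** *Suppose $M\to\infty$, $\eta\to0$ and $\omega=O(1)$. Suppose also that $\|g_S\|^2=\{1+o(1)\}\bar g^2|S|$ uniformly over $|S|\le M$, for some $\bar g>0$. Then*

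$$
\mathfrak V(\mathcal U^{\rm set})\sim V_{\rm ar}\sim\tfrac45\sqrt M\,V_{\rm single},\qquad
V_{\rm ind}\sim\tfrac13MV_{\rm single},\qquad V_{\rm rw}\sim\tfrac{16}9MV_{\rm single}.
$$

In this regime RW is worse than IND, and no centered rule matches a single release.

### 4.3 Noise that is not centered

Let $\mathfrak V^{\rm all}$ be the infimum of the variance over all certifying rules of the form (3), centered or not.

**Theorem 4.7.** *For the count-based bounds (2) and either class, as $M\to\infty$,*

$$
\mathfrak V^{\rm all}=\{1+o(1)\}\frac{4}{3M}V_{\rm single}.
$$

Unrestricted adaptation thus certifies $M$ releases with far less variance than the single-release benchmark. This gain reflects a weakness of the criterion. By (8) below, the reference release then has mean within $O(r_M/\sqrt M)$ of the Newton update for fixed $\mu$, even if the retrained estimator is at distance $r_M$. A definition that allows feedback from releases should therefore require centering.

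## 5 Examples

### 5.1 Gradient updates

Suppose $mI_p\preceq\nabla^2L_A\preceq2\nu mI_p$ and $\|\nabla\ell_i\|\le G$ everywhere, for an integer $\nu\le M$. After each singleton deletion, take one gradient step of size $1/(2\nu m)$ from the preceding iterate, in the manner of Neel et al. (2021).

A deletion adds at most $G$ to the gradient norm, and a step multiplies it by at most $1-1/(2\nu)$. The gradient norm therefore never exceeds $2\nu G$. Hence the residual has norm at most $2\nu G/m$, and the iterate and the minimizer each move by at most $G/m$. So (1) holds with $d_t=d=2G/m$ and $r_t=d\min(t,\nu)$. These bounds are concave, and Theorem 4.1 gives

$$
\mathfrak V(\mathcal U)=\frac{d^2}{\mu^2}\Big\{\nu^2+(M-\nu)\sqrt{\nu^2-1/4}\Big\}.
$$

When $1\ll\nu\ll M$, IND and RW exceed this value by factors asymptotic to $\nu$ and $M/\nu$.

### 5.2 Logistic regression with nearly orthogonal features

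Let $n$ be a power of two, with $M\to\infty$, $M^2\log n=o(p)$ and $Mp=o(n)$. Choose $p$ distinct nonconstant rows of the $n\times n$ Sylvester–Hadamard matrix, and let $v_1,\dots,v_n$ be the resulting columns divided by $\sqrt p$. Then $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=(n/p)I_p$.

For uniformly chosen rows and $i\ne j$, the product $v_i^\top v_j$ averages $p$ signs sampled without replacement, and its mean is $-1/(n-1)$. It deviates from this mean by more than $\varepsilon$ with probability at most $2e^{-p\varepsilon^2/2}$ (Hoeffding, 1963). Some choice therefore has $\max_{i\ne j}|v_i^\top v_j|=O(\sqrt{\log n/p})=o(1/M)$.

Take any labels $y_i\in\{0,1\}$, features $x_i=(1-2y_i)v_i$, logistic loss and penalty $\|\beta\|^2$. Then $\widehat\beta_\varnothing=0$ and $g_i=v_i/2$, so $\|g_S\|^2\sim|S|/4$ uniformly. For large $n$, the constants

$$
\kappa=n/(12p),\quad G=1,\quad B_n=1/4,\quad C_\ell=1/10,\quad C_L=n/10
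$$

are valid on the unit ball. This ball contains all retained fits because $g_*=o(\kappa)$. Since $\omega\to3$ and $\eta\to0$, Corollary 4.6 applies.

### 5.3 A few influential records

Use the loss $z^2/2+(z-\sin z)/4-yz+2y^2/3$ from the separation example of Kuang and Xia, with penalty $\|\beta\|^2$. Let $n\ge9Mp$ be a multiple of $p$. Use each coordinate vector as a feature $n/p$ times, once with response $1$, once with response $-1$, and otherwise with response $0$.

Then $\widehat\beta_\varnothing=0$, $g_*=\sqrt{\min(p,M)}$ and $W\ge\min(p,M)$. On the unit ball we may take $\kappa=n/(2p)$, $G=3$, $B_n=5/4$, $C_\ell=1/4$ and $C_L=n/4$. These give $\omega\le3$ and $\eta\le1$. By Theorem 4.5, RW loses a factor of order $\sqrt{\min(p,M)}$.

## 6 Discussion

For centered noise and concave bounds, one correlation coefficient per release captures the whole benefit of adaptation. Three gaps remain. For nonconcave bounds that depend on the history, the optimum is determined only within a factor of two. Theorem 4.5 is sharp only up to constants. The exact value for $p=1$ is not determined.

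As in Kuang and Xia (2026), optimality is relative to the class defined by the bounds, so further knowledge of the residuals may permit less noise. Our variance is measured on fixed paths. When the bounds depend on the deleted records, an adaptive policy can influence $\rho_t$, and the noise is then controlled by the maximal inequality in Theorem 3.1.

## References

Anderson, P. W. (1954). A mathematical model for the narrowing of spectral lines by exchange or motion. *J. Phys. Soc. Japan* 9.

Balle, B., Barthe, G., Gaboardi, M. and Geumlek, J. (2019). Privacy amplification by mixing and diffusion mechanisms. arXiv:1905.12264.

Benarroch, H., Atif, J. and Cappé, O. (2026a). Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.

Benarroch, H., Atif, J. and Cappé, O. (2026b). Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.

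Choquette-Choo, C. A., Dvijotham, K., Pillutla, K., Ganesh, A., Steinke, T. and Thakurta, A. (2024). Correlated noise provably beats independent noise for differentially private learning. arXiv:2310.06771.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. arXiv:1911.08339.

Guo, C., Goldstein, T., Hannun, A. and van der Maaten, L. (2020). Certified data removal from machine learning models. *ICML*.

Heinzler, C., Malihi, K. and Sanyal, A. (2026). Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kuang, Q. and Xia, Y. (2026). Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.

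Kubo, R. (1954). Note on the stochastic theory of resonance absorption. *J. Phys. Soc. Japan* 9.

Neel, S., Roth, A. and Sharifi-Malvajerdi, S. (2021). Descent-to-delete: gradient-based methods for machine unlearning. *ALT*.

Nikolov, A. and Tang, H. (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

Pandey, A., Auddy, A., Zou, H., Maleki, A. and Kulkarni, S. (2026). Gaussian certified unlearning in high dimensions: a hypothesis testing approach. *ICLR*.

Shang, C., Zou, H., Zhu, B. and Maleki, A. (2026). Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.

Smith, A. and Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

# Supplementary material

Section S.1 reduces the lower bounds to the construction of a prior and then constructs it. Section S.2 proves the results of the main text. Coordinate vectors are denoted $e_i$, and $\mathbb R^2$ is identified with a subspace of $\mathbb R^p$.

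## S.1 Covariance bounds and least favorable priors

Fix a path of length $T$ and a rule of finite variance $V$ that certifies $\mathcal U'\in\{\mathcal U,\mathcal U^{\rm set}\}$. Both classes are convex and invariant under orthogonal maps of $\mathbb R^p$. Stack the residuals along the path into $u\in\mathbb R^{pT}$. Put $Z=Y-\widetilde\beta$ and $\Sigma=\mathbb EZZ^\top$, with expectations taken under unlearning. Since $Z$ has a density, $\Sigma\succ0$.

**Lemma S.1.** *Every assignment in $\mathcal U'$ satisfies $\mathbb E\sum_t\|\gamma_t\|^2\le\mu^2$. If the rule is centered, then also $u^\top\Sigma^{-1}u\le\mu^2$.*

*Proof.* For $|\varepsilon|\le1$, the likelihood ratio of retraining with residual $\varepsilon u$ against unlearning is

$$
\mathcal L_\varepsilon=\exp(\varepsilon N-\varepsilon^2J/2),\qquad N=-\sum_t\gamma_t^\top\xi_t,\qquad J=\sum_t\|\gamma_t\|^2.
$$

By the chain rule, the Kullback–Leibler divergence of unlearning from retraining is $\mathbb EJ/2$. Data processing bounds it by $\mu^2/2$. This proves the first claim and gives $\mathbb EN^2=\mathbb EJ\le\mu^2$.

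Data processing also shows that all positive and negative moments of $\mathcal L_1$ and $\mathcal L_{-1}$ are finite. Since $e^{2N}=\mathcal L_1/\mathcal L_{-1}$ and $e^{-J}=\mathcal L_1\mathcal L_{-1}$, the variables $N$ and $J$ have all exponential moments.

For $v\in\mathbb R^{pT}$ and $0<\varepsilon\le1$, centering gives

$$
\mathbb E\{v^\top Z\,(\mathcal L_\varepsilon-1)/\varepsilon\}=-v^\top u .
$$

The quotient is dominated by the square-integrable variable $(|N|+J)e^{|N|}$. Letting $\varepsilon\downarrow0$ yields $\mathbb E(v^\top Z\,N)=-v^\top u$. By Cauchy–Schwarz, $(v^\top u)^2\le\mu^2v^\top\Sigma v$. Take $v=\Sigma^{-1}u$. ∎

**Lemma S.2.** *Suppose the rule is centered. If a random assignment in $\mathcal U'$ satisfies $\mathbb E\langle u_j,u_t\rangle=\sum_{\tau=1}^Th_\tau(j)h_\tau(t)$ for some $h_1,\dots,h_T\in\mathbb R^T$, then $\mu^2V\ge\sum_\tau h_\tau(\tau)^2$.*

*Proof.* Apply one independent Haar orthogonal matrix to all residuals. The stacked vector then satisfies

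$$
\mathbb Euu^\top=\frac1p\sum_{\tau=1}^T\sum_{i=1}^p(h_\tau\otimes e_i)(h_\tau\otimes e_i)^\top.
$$

For any vector $z$ and coordinate $l$, Cauchy–Schwarz gives $z^\top\Sigma^{-1}z\ge z_l^2/\Sigma_{ll}\ge z_l^2/V$. Use this with $z=h_\tau\otimes e_i$ and $l=(\tau,i)$. Lemma S.1 then gives $\mu^2\ge\mathbb E\,u^\top\Sigma^{-1}u\ge\sum_\tau h_\tau(\tau)^2/V$. ∎

The next lemma is the main construction.

**Lemma S.3.** *Let $\rho_2,\dots,\rho_T\in[0,1)$ and $\lambda_1,\dots,\lambda_T\ge0$. Let $K$ be the symmetric matrix with $K_{jt}=\rho_{j+1}\cdots\rho_t$ for $j\le t$, and put $\Gamma=K\operatorname{diag}(\lambda)K$. There are random vectors $U_1,\dots,U_T\in\mathbb R^2$ such that $\mathbb E\langle U_j,U_t\rangle=\Gamma_{jt}$ for all $j,t$, and $\langle U_j,U_t\rangle=\Gamma_{jt}$ surely when $|j-t|\le1$.*

*Proof.* We may assume that every $\lambda_t$ is positive, since the general case follows by a weak limit of bounded vectors. Set $\rho_1=\rho_{T+1}=0$. The sums $b_t=\sum_{j\le t}\lambda_jK_{jt}^2$ and $f_t=\sum_{j\ge t}\lambda_jK_{jt}^2$ are the unique solutions of

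$$
b_t=\lambda_t+\rho_t^2b_{t-1},\qquad f_t=\lambda_t+\rho_{t+1}^2f_{t+1},\qquad 1\le t\le T. \tag{6}
$$

Splitting the sum that defines $\Gamma$ gives

$$
\Gamma_{tt}=\rho_t^2b_{t-1}+f_t=b_t+\rho_{t+1}^2f_{t+1},\qquad \Gamma_{t-1,t}=\rho_t(b_{t-1}+f_t). \tag{7}
$$

*Construction.* Define

$$
v_t^-=(\rho_t\sqrt{b_{t-1}},\ \sqrt{f_t})^\top,\qquad v_t^+=(\sqrt{b_t},\ \rho_{t+1}\sqrt{f_{t+1}})^\top .
$$

Both have squared norm $\Gamma_{tt}$. By (6), their polar angles satisfy $0\le\phi^+\le\phi^-\le\pi/2$.

One rotation and one reflection send $v_t^+$ to $v_t^-$. Their $(1,2)$ entries are $-\sin(\phi^--\phi^+)\le0$ and $\sin(\phi^-+\phi^+)\ge0$. Choose $R_t$ at random from these two matrices, independently over $t$, so that this entry has mean zero.

Then $\mathbb ER_te_2$ is a multiple of $e_2$. The identity $\langle v_t^-,R_te_2\rangle=\langle v_t^+,e_2\rangle$ identifies the multiple:

$$
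\mathbb ER_te_2=\rho_{t+1}\sqrt{f_{t+1}/f_t}\;e_2 .
$$

Put $O_t=R_1\cdots R_{t-1}$ and $U_t=O_tv_t^-=O_{t+1}v_t^+$. Then $\|U_t\|^2=\Gamma_{tt}$ and $\langle U_{t-1},U_t\rangle=\langle v_{t-1}^+,v_t^-\rangle=\Gamma_{t-1,t}$ surely.

*The remaining inner products.* Since $v_t^-=\rho_tv_{t-1}^++(1-\rho_t^2)\sqrt{f_t}\,e_2$, we have, for $j<t$,

$$
\mathbb E\langle U_j,U_t-\rho_tU_{t-1}\rangle
=(1-\rho_t^2)\sqrt{f_t}\,\langle v_j^-,\mathbb E(R_j\cdots R_{t-1})e_2\rangle
=(1-\rho_t^2)K_{jt}f_t .
$$

On the other hand, $K_{\tau t}-\rho_tK_{\tau,t-1}$ equals $0$ for $\tau<t$ and $(1-\rho_t^2)K_{\tau t}$ for $\tau\ge t$. Hence $\Gamma_{jt}-\rho_t\Gamma_{j,t-1}=(1-\rho_t^2)K_{jt}f_t$ as well. Induction on $t$, starting from $t=j$, completes the proof. ∎

**Lemma S.4.** *Let $\theta_2,\dots,\theta_T\in(0,\pi/2]$ and $\theta_1=\theta_{T+1}=\pi/2$. There are random unit vectors $U_t\in\mathbb R^2$, with $\langle U_{t-1},U_t\rangle=\cos\theta_t$ surely, that have the following property. If the rule is centered, $\psi_1,\dots,\psi_T$ are constants, and every realization of $(\psi_tU_t)$ extends to a member of $\mathcal U'$, then*

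$$
\mu^2V\ge\frac12\sum_{t=1}^T(\sin\theta_t+\sin\theta_{t+1})\psi_t^2 .
$$

*Proof.* Define $\rho_t\in[0,1)$ by $\cos\theta_t=2\rho_t/(1+\rho_t^2)$, so that $1/(1+\rho_t^2)=(1+\sin\theta_t)/2$. Take $\lambda_t=(\sin\theta_t+\sin\theta_{t+1})/2$. Then $f_t=1/(1+\rho_t^2)$ and $b_t=1/(1+\rho_{t+1}^2)$ solve (6). By (7), $\Gamma_{tt}=1$ and $\Gamma_{t-1,t}=\cos\theta_t$. Apply Lemma S.3, and then Lemma S.2 with $h_\tau(t)=\sqrt{\lambda_\tau}K_{\tau t}\psi_t$. ∎

## S.2 Technical proofs

### S.2.1 Proof of Theorem 3.1

*Certification.* Let $q_t=\delta_t/s_t=(1-\rho_t)/(1+\rho_t)$. Expanding the squares gives

$$
\frac{\|u_t-\rho_tu_{t-1}\|^2}{1-\rho_t^2}
=\frac{1-q_t^2}{4q_t}\|u_t-u_{t-1}\|^2+\frac{q_t}2\big(\|u_t\|^2+\|u_{t-1}\|^2\big)+\frac{\|u_t\|^2-\|u_{t-1}\|^2}2 .
$$

Either $q_t=1$ or $\delta_t=d_t$. In both cases, (1) bounds the first two terms on the right by

$$
\frac{1-q_t^2}{4q_t}\delta_t^2+\frac{q_t}4(s_t^2+\delta_t^2)=\frac{\delta_ts_t}2 .
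$$

The last term telescopes to at most $r_T^2/2$. Hence $\sum_t\|\gamma_t\|^2\le\Lambda(P)/V\le\mu^2$, which is (4).

*Maximal inequality.* Put $\Phi_t=\exp\{\|Z_t\|^2/(4V)\}$ and $x=2\rho_t^2/(1+\rho_t^2)\in[0,1)$. Given the past and the current request, a Gaussian integral shows that $\Phi_t$ has mean

$$
(2-x)^{p/2}\Phi_{t-1}^x\le(e^{p/2})^{1-x}\Phi_{t-1}^x\le\Phi_{t-1}+e^{p/2}.
$$

Thus $\Phi_t+(M-t)e^{p/2}$, stopped at the last release, is a nonnegative supermartingale. Ville's inequality gives $\mathbb P(\max_t\Phi_t\ge y)\le(M+1)e^{p/2}/y$. Integrating yields $\mathbb E\max_t\log\Phi_t\le1+\log(M+1)+p/2$. ∎

### S.2.2 Proof of Proposition 3.2

The inequality $\delta_ts_t\le(\delta_t^2+s_t^2)/2=r_{t-1}^2+r_t^2$ gives $\Lambda(P)\le\sum_tr_t^2$.

Put $\bar r_t=(r_{t-1}+r_t)/2$ and $r_*=\max_tr_t$. Since $\delta_t\ge|r_t-r_{t-1}|$, we have $s_t\le2\bar r_t$. Hence $\Lambda(P)\le r_T^2/2+\sum_td_t\bar r_t$. Moreover,

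$$
\sum_td_t(r_*-\bar r_t)\ge\sum_t(r_t-r_{t-1})(r_*-\bar r_t)=r_*r_T-\frac{r_T^2}2\ge\frac{r_T^2}2 .
$$

Therefore $\Lambda(P)\le r_*\sum_td_t$. Finally, $r_*\le\sum_td_t$ by Assumption 2.1. ∎

### S.2.3 Proof of Theorem 4.1

The upper bounds follow from Theorem 3.1. For the lower bounds, fix a maximizing path and a centered certifying rule of finite variance $V$. By Section 2.1, it suffices to construct priors that satisfy (1) on this path.

Set $r_{T+1}=0$ and $d_{T+1}=r_T$, and extend (5) accordingly. Then $\rho_{T+1}=0$, $k_{T+1}=-1$ and $\Lambda(P)=\frac12\sum_{t=1}^{T+1}\delta_ts_t$. Writing $n_t=r_{t-1}^2+r_t^2$, we have

$$
\frac{(1-\rho_t)^2}{1+\rho_t^2}=\frac{\delta_t^2}{n_t},\qquad \frac{1-\rho_t^2}{1+\rho_t^2}=\frac{\delta_ts_t}{n_t}.
$$

**Part (i).** Use Lemma S.4 with $\cos\theta_t=1-\delta_t^2/n_t$ and $\psi_t=r_t/\sqrt2$. Then $\sin\theta_t=\delta_ts_t/n_t$. The sequence $u_t=\psi_tU_t$ satisfies (1), because

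$$
\|u_t-u_{t-1}\|^2=\tfrac12\{(r_t-r_{t-1})^2+2r_{t-1}r_t\delta_t^2/n_t\}\le d_t^2 .
$$

Hence $\mu^2V\ge\frac14\sum_{t=1}^{T+1}n_t\sin\theta_t=\Lambda(P)/2$.

**Part (ii).** Take the path to be concave. We choose weights for which Lemma S.3 gives norms $r_t$ and increments $\delta_t$.

*Choice of weights.* For $1\le t\le T+1$, define $b_{t-1}$ and $f_t$ by the linear system

$$
b_{t-1}+\rho_t^2f_t=r_{t-1}^2,\qquad \rho_t^2b_{t-1}+f_t=r_t^2 .
$$

The inequalities $s_t\le r_{t-1}+r_t$ and $\delta_t\ge|r_t-r_{t-1}|$ give $\rho_t\le\min(r_{t-1},r_t)/\max(r_{t-1},r_t)$. Hence $b_{t-1}$ and $f_t$ are nonnegative. Their sum is $n_t/(1+\rho_t^2)$.

Put $\lambda_t=b_t+f_t-r_t^2$ for $1\le t\le T$. Then (6) holds, and (7) gives

$$
\Gamma_{tt}=r_t^2,\qquad \Gamma_{tt}+\Gamma_{t-1,t-1}-2\Gamma_{t-1,t}=n_t\frac{(1-\rho_t)^2}{1+\rho_t^2}=\delta_t^2 .
$$

Since $b_0=f_{T+1}=0$,

$$
\sum_{t=1}^T\lambda_t=\sum_{t=1}^{T+1}\Big(b_{t-1}+f_t-\frac{n_t}2\Big)=\sum_{t=1}^{T+1}\frac{n_t(1-\rho_t^2)}{2(1+\rho_t^2)}=\Lambda(P).
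$$

*Nonnegativity.* We claim that

$$
2f_t\ge(1+k_t)r_t^2,\qquad 2b_{t-1}\ge(1-k_t)r_{t-1}^2 .
$$

Exchanging $r_{t-1}$ and $r_t$ exchanges the two claims, so we prove the first. If $\rho_t=0$, then $f_t=r_t^2$, and the claim follows from $k_t\le1$.

Otherwise $d_t=\delta_t$. Write $b=b_{t-1}$, $f=f_t$ and $\rho=\rho_t$, and rescale so that $b+f=1$. Then $d_t=1-\rho$ and $\rho\le r_t\le1$. Cauchy–Schwarz gives $r_{t-1}r_t\ge\rho(b+f)$. Therefore

$$
k_tr_t=\frac{r_t^2-r_{t-1}r_t}{1-\rho}\le f-\rho b,
\qquad
k_tr_t^2\le r_tf-\rho r_tb\le f-\rho^2b=2f-r_t^2 .
$$

This proves the claim. It follows that $\lambda_t\ge r_t^2(k_t-k_{t+1})/2$, which is nonnegative by concavity.

*Conclusion.* Lemma S.3 now provides a random sequence that satisfies (1) surely. Lemma S.2, with $h_\tau(t)=\sqrt{\lambda_\tau}K_{\tau t}$, gives $\mu^2V\ge\sum_t\lambda_t=\Lambda(P)$. ∎

### S.2.4 Proof of Proposition 4.3

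The constraints imply $Q\succeq I/M$, so the feasible set is closed. The objective is coercive, so it attains a minimum $\Lambda^*$.

*Upper bound.* Consider the covariance $(\Lambda^*/\mu^2)Q^{-1}\otimes I_p$. On a path of length $M$, block Cholesky factorization and (1) give

$$
\sum_t\|\gamma_t\|^2=\frac{\mu^2}{\Lambda^*}\,u^\top(Q\otimes I_p)u\le\mu^2 .
$$

Shorter paths give partial sums, so (4) holds.

*Lower bound.* The program is convex and strictly feasible. Let $\lambda_t\ge0$ be the multiplier of $(Q^{-1})_{tt}\le1$. Put $\Gamma'=Q^{-1}\operatorname{diag}(\lambda)Q^{-1}$, and read entries with index zero as zero. The Karush–Kuhn–Tucker conditions state that

$$
\Gamma'_{tt}\le r_t^2,\qquad \Gamma'_{tt}+\Gamma'_{t-1,t-1}-2\Gamma'_{t-1,t}\le d_t^2,
$$

with equality when $a_t>0$ and when $c_t>0$, respectively. They also give $(Q^{-1})_{tt}=1$ when $\lambda_t>0$. Hence $\Lambda^*=\operatorname{tr}(Q\Gamma')=\sum_t\lambda_t$.

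A positive definite tridiagonal precision matrix with nonpositive off-diagonal entries defines a Gaussian Markov chain with nonnegative correlations. Thus $Q^{-1}=\Delta K\Delta$, where $\Delta$ is positive diagonal and $K$ is as in Lemma S.3. Since $\Delta_{tt}=1$ whenever $\lambda_t>0$, we have $\Gamma'=\Delta\Gamma\Delta$.

The sequence $u_t=\Delta_{tt}U_t$ therefore satisfies (1) surely. Lemma S.2, with $h_\tau=\sqrt{\lambda_\tau}Q^{-1}e_\tau$, gives $\mu^2V\ge\Lambda^*$. ∎

### S.2.5 Proof of Remark 4.4

For $p=1$, project the planar prior onto an independent uniform direction. This preserves (1) and halves the expected inner products.

To see that exactness can fail, take $T=2$ and all bounds equal to one, so that $\Lambda=1+\sqrt3/2$. The scalar class is the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. On it, $u_1^2-u_1u_2+u_2^2\le1$. Hence correlation $1/2$ certifies it with the smaller variance $4/(3\mu^2)$.

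For noise of any distribution, GDP bounds the $\chi^2$ divergence between the transcript laws by $e^{\mu^2}-1$. Cauchy–Schwarz gives the Hammersley–Chapman–Robbins inequality

$$
\{v^\top(\mathbb E_{\rm re}Y-\mathbb E_{\rm un}Y)\}^2\le(e^{\mu^2}-1)\,v^\top\Sigma v . \tag{8}
$$

For mean-zero noise the difference of means is $-u$, so (8) replaces Lemma S.1. If $\Sigma$ is singular, use $\Sigma+\varepsilon I$ and let $\varepsilon\downarrow0$. ∎

### S.2.6 Proof of Theorem 4.5

We have $1/\omega\le\kappa\|H_S^{-1}\|\le1$, $\|H_B^{-1}-H_A^{-1}\|\le B_n/\kappa^2$ and $\|g_i\|\le G$. Consequently,

$$
0\le U_{A,B}-\alpha\kappa\|H_B^{-1}\|(\|g_A\|+\|g_B\|)\|g_i\|\le\alpha g_*^2\eta/M . \tag{9}
$$

Using also $\|g_i\|\le\|g_A\|+\|g_B\|$, we obtain

$$
\frac\alpha\omega\|g_S\|^2\le r(S)\le\alpha\|g_S\|^2,\qquad d(A,B)\ge\frac{\alpha}{2\omega}(\|g_A\|+\|g_B\|)\|g_i\| . \tag{10}
$$

In particular, $\mu^2V_{\rm single}\asymp\alpha^2g_*^4$.

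*Upper bounds.* By (9) and $g_*\le W$, every path has $\sum_td_t\le3\alpha g_*W$. Thus $\mu^2V_{\rm rw}\le9\alpha^2g_*^2W^2$. Proposition 3.2 then gives $\mu^2V_{\rm ar}\le3\alpha^2g_*^3W$.

*A hard path.* We first find a set $E$ with $|E|\le M$, $\|g_E\|\ge g_*/4$ and $w(E)\ge W/6$. This is immediate for $M=1$.

For $M\ge2$, split a set attaining $g_*$ into two halves. One half $A$ has $|A|\le\lceil M/2\rceil$ and $\|g_A\|\ge g_*/2$. If $w(A)\ge W/6$, take $E=A$. Otherwise, let $J$ index the $\lfloor M/2\rfloor$ largest gradient norms. Then $w(J)\ge W/3$, so $w(J\setminus A)\ge W/6$. The gradient sums of $J\setminus A$ and $J\cup A$ differ by $g_A$, so one of these two sets serves as $E$.

Discard zero gradients from $E$. Delete its records $i_1,\dots,i_T$ in decreasing order of $\langle g_E,g_i\rangle/\|g_i\|$. Projection onto $g_E$ gives $\|g_{S_t}\|\ge\|g_E\|\,w(S_t)/w(E)$. Comparing an upper Riemann sum with its integral yields, for $l\ge1$,

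$$
\sum_t\|g_{i_t}\|\|g_{S_t}\|^l\ge\frac{(g_*/4)^l\,W}{6(l+1)} . \tag{11}
$$

The case $l=1$ and (10) show that $\mu^2V_{\rm rw}\gtrsim\alpha^2g_*^2W^2$.

*A prior that ignores the deletion order.* Apply Lemma S.4 on this path with $\theta_t=\|g_{i_t}\|/g_*\in(0,1]$ for $2\le t\le T$. Interpolating along arcs gives a $(1/g_*)$-Lipschitz map $F$ from $[0,\infty)$ to the unit circle with $F(w(S_t))=U_t$. For every $|S|\le M$, define

$$
\zeta(S)=\frac{\alpha}{4\omega}\|g_S\|^2F(w(S)).
$$

Then $\|\zeta(S)\|\le r(S)$. For $B=A\cup\{i\}$, (10) and $\|g_A\|\le g_*$ give

$$
\|\zeta(B)-\zeta(A)\|\le\frac\alpha{4\omega}\Big\{(\|g_A\|+\|g_B\|)\|g_i\|+\frac{\|g_A\|^2\|g_i\|}{g_*}\Big\}\le d(A,B).
$$

Thus $\zeta\in\mathcal U^{\rm set}$. Since $\sin\theta_t\ge\|g_{i_t}\|/(2g_*)$ for all $t\le T$, Lemma S.4 and (11) with $l=4$ give $\mu^2\mathfrak V(\mathcal U^{\rm set})\gtrsim\alpha^2g_*^3W$.

*The range of $\chi$.* The triangle inequality gives $\chi\ge1$. For the upper bound we use the random projection argument of Kuang and Xia. The $M$ largest gradients span a space of dimension $q\le\min(p,M)$. A uniform unit vector $v$ in that space satisfies $\mathbb E|v^\top g_i|\ge\sqrt{2/(\pi q)}\,\|g_i\|$ for each of them. For some $v$, the absolute projections therefore sum to at least $\sqrt{2/(\pi q)}\,W$. The records of one sign carry at least half of this sum, so $g_*\ge W/\sqrt{2\pi q}$. ∎

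### S.2.7 Proof of Corollary 4.6

Weyl's inequality and $\eta\to0$ give $\kappa\|H_S^{-1}\|=\{1+o(1)\}/\omega$. Put $c=\alpha\bar g^2/\omega$. The right side of (9) is $o(c)$, and $\sqrt t+\sqrt{t-1}\le2t-1$. Hence, uniformly over paths and releases,

$$
r_t=\{1+o(1)\}ct,\qquad d_t=\{1+o(1)\}c(\sqrt t+\sqrt{t-1}).
$$

Summation gives $\sum_tr_t^2\sim c^2M^3/3$ and $\sum_td_t\sim\frac43cM^{3/2}$ on paths of length $M$. Since $\delta_ts_t\sim4c^2t^{3/2}$ for large $t$, it also gives $\Lambda(P)\sim\frac45c^2M^{5/2}$. Moreover, $\mu^2V_{\rm single}\sim c^2M^2$.

For some $c'\sim c$, the class $\mathcal U^{\rm set}$ contains the class with bounds $c't$ and $c'(\sqrt t+\sqrt{t-1})$. These bounds depend only on $t$ and are concave. Theorem 4.1(ii) therefore gives the matching lower bound. ∎

### S.2.8 Proof of Theorem 4.7

Here $\mu^2V_{\rm single}=r_1^2M^4$. Both $\sum_t(r_t-r_{t-1})^2$ and $\sum_td_t^2$ are asymptotic to $\frac43r_1^2M^3$.

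*Lower bound.* Take $u_t=\sum_{j\le t}\pm(r_j-r_{j-1})e_1$ with independent uniform signs. This sequence satisfies (1). Under unlearning, the matrices in (3) do not depend on the signs. Averaging over the $t$th sign and applying Jensen's inequality gives

$$
\mathbb E\|\gamma_t\|^2\ge(r_t-r_{t-1})^2\,\mathbb E(C_t^{-1})_{11}\ge\frac{(r_t-r_{t-1})^2}{\mathbb E(C_t)_{11}}\ge\frac{(r_t-r_{t-1})^2}V .
$$

The first claim of Lemma S.1 does not use centering. It yields $\mu^2V\ge\sum_t(r_t-r_{t-1})^2$.

*Upper bound.* Put $\sigma^2=\sum_t(d_t+M^{3/4}r_1)^2/\mu^2$, so that $\mu^2\sigma^2\sim\frac43r_1^2M^3$. Let $Z_1=\sigma\xi_1$ and

$$
Z_t=Z_{t-1}+\Theta_tZ_1+\sigma\xi_t,\qquad t\ge2 .
$$

Here $\Theta_t$ is diagonal with entries in $[-M^{3/4},M^{3/4}]$. It is chosen to minimize the absolute value of each coordinate of $(Y_{t-1}-\widetilde\beta_{t-1})+\Theta_t(Y_1-\widetilde\beta_1)$. This is a rule of the form (3). It satisfies $\|\gamma_t\|\le(d_t+M^{3/4}r_1)/\sigma$, so (4) holds.

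Under unlearning, the coordinates are independent and symmetric, so it suffices to study one of them in units of $\sigma$. Condition on $\xi_1$ and put $b=M^{3/4}|\xi_1|$. The conditional mean $X_t$ of the $t$th noise satisfies

$$
X_2=0,\qquad |X_{t+1}|=(|X_t+\xi_t|-b)_+ .
$$

In particular, $\mathbb E(X_t^2\mid\xi_1)\le M$.

Let $h(x)=\cosh(bx)-1=\frac12e^{b|x|}(1-e^{-b|x|})^2$. The second form shows that $h((|x|-b)_+)\le e^{-b^2}h(x)$. If $\mathbb E\{h(X_t)\mid\xi_1\}\le1$, it follows that

$$
\mathbb E\{h(X_{t+1})\mid\xi_1\}\le e^{-b^2}(2e^{b^2/2}-1)\le1 .
$$

By induction and $h(x)\ge b^2x^2/2$, we obtain $\mathbb E(X_t^2\mid\xi_1)\le2/b^2$. Hence

$$
\mathbb EX_t^2\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\min\Big\{M,\frac{2}{M^{3/2}x^2}\Big\}\,dx\le3M^{-1/4}.
$$

The variance of the rule is therefore at most $\sigma^2(1+3M^{-1/4})$, which matches the lower bound. ∎
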